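\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\bigo}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sE}{\mathsf E}
\newcommand{\sF}{\mathsf F}
\newcommand{\sI}{\mathsf I}
\newcommand{\sK}{\mathsf K}
\newcommand{\sM}{\mathsf M}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bL}{\mathbf L}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bSigma}{\mathbf\Sigma}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{property}{Property}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Locality in the FIND algorithm: a short correctness proof for Green's and
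less-than Green's functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}\quad
The FIND algorithm obtains selected entries of $\bG^r=\bA^{-1}$ and
$\bG^<=\bA^{-1}\bSigma\bA^{-\dagger}$ by running many Gaussian eliminations that
share their intermediate results. Li and Darve proved that this sharing is valid
when $\bA$ and $\bSigma$ are supported on the graph of the mesh and the pivot
blocks are nonsingular. We give a short proof under the same assumptions. It rests
on one observation: the elimination step of a cluster changes no entry outside the
diagonal block of that cluster. The argument covers $\bA$ and $\bSigma$ together,
uses only block multiplication, and shows that the whole diagonal block is shared,
not only its boundary part. For nonsingular $\bA$ we then derive the formulas for
the diagonal and nearest-neighbor entries, and the $\bigo(N_x^2N_y)$ operation
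count for a 5-point stencil on an $N_x\times N_y$ mesh with $N_x\le N_y$.

\bigskip
\noindent{\large\bf Main Notations}

\medskip
\noindent\begin{tabular}{lp{330pt}}
\toprule
$\sM$ & node set of the mesh; it indexes the rows and columns of $\bA$ and $\bSigma$\\
$\sC_g$, $\bar\sC_g$ & cluster with label $g$, and $\sM\setminus\sC_g$\\
$\sB_g$, $\sI_g$, $\sS_g$ & boundary, inner, and private inner nodes of $\sC_g$\\
$\sT$, $\sT_t^+$ & basic cluster tree, and augmented tree of the target $t$\\
$\sK_g$ & nodes still present once $\sS_g$ has been eliminated\\
$\bX$ & either of the two matrices $\bA$ and $\bSigma$\\
$\bX_g$, $\bX_{g+}$ & state of $\bX$ on entering and on leaving step $g$; written
  $\bX_{t,g}$, $\bX_{t,g+}$ when the target has to be shown\\
$\bN_g$, $\cL_g$ & matrix of multipliers of step $g$, and its block $\bN_g(\sB_g,\sS_g)$\\
$\cU_g$, $\cR_g$ & the stored blocks $\bA_{g+}(\sB_g,\sB_g)$ and $\bSigma_{g+}(\sB_g,\sB_g)$\\
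\bottomrule
\end{tabular}

\section{Introduction}

Quantum transport simulations based on non-equilibrium Green's
functions~\cite{datta} require, at many energies, a few entries of the matrices
\[
  \bG^r=\bA^{-1},\qquad \bG^<=\bA^{-1}\,\bSigma\,\bA^{-\dagger}.
\]
Here $\bA$ is the sparse matrix of the discretized device, $\bSigma$ is a
self-energy, and $\dagger$ denotes the conjugate transpose. Diagonal entries give
densities, and entries indexed by neighboring nodes give currents.

The FIND algorithm (Fast Inverse using Nested Dissection) was developed for $\bG^r$
by Li et al.~\cite{li08} and extended to $\bG^<$ by Li and Darve~\cite{LD}. It is
fast because the result of eliminating the inside of a cluster of nodes can be
computed once and then used in many different eliminations. The theorem that
justifies this appears in~\cite{LD} as Theorem~1 for $\bA$, and as Theorem~4 and
Corollary~4 for $\bSigma$. (Statement numbers refer to the arXiv version.) The proof
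given there for $\bSigma$ goes through seven properties of the node sets, a theorem
on the sparsity pattern, and three corollaries of that theorem. The case of $\bA$,
on which it depends, is quoted from~\cite{li08}.

We work in exact arithmetic under two assumptions, both also needed in~\cite{LD}:
off-diagonal entries of $\bA$ and $\bSigma$ occur only between neighboring nodes,
and the pivot blocks are nonsingular. The mesh may be any finite graph, and neither
matrix needs to be Hermitian. This paper contains:
\begin{itemize}
\item A proof of the reuse theorem for $\bA$ and $\bSigma$ at once, from a single
  lemma. See Theorem~\ref{thm:main} and Appendix~\ref{app:main}. No result
  of~\cite{li08,LD} is assumed.
\item The sparsity statements and update rules of~\cite{LD}, as direct consequences
  (Corollary~\ref{cor:rules}).
\item The final formulas for $\bG^r$ and $\bG^<$ when $\bA$ is nonsingular, and the
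  cost bound for a rectangular mesh with a 5-point stencil
  (Corollaries~\ref{cor:green} and~\ref{cor:cost}).
\end{itemize}

We comment first on the origin of the ideas. The algorithm, its terminology, and the
two-sided update of $\bSigma$ are taken from~\cite{li08,LD}. That eliminations in
separate subdomains do not interfere is the classical principle behind nested
dissection~\cite{george} and the multifrontal method~\cite{duff,liu}. For $\bA$
alone, independence of the ordering can also be obtained from the quotient formula
for Schur complements~\cite{crabtree}, which we do not use. Our contribution is to
state the classical principle in a form that the update of $\bSigma$ also satisfies,
and to observe that this form suffices for the whole correctness proof.

Several other exact methods address the same problem. They include the recursive
Green's function method~\cite{svizhenko}, its parallel and domain decomposition
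versions~\cite{petersen,maillou,dinapoli}, and the nested dissection method of
Hetmaniuk et al.~\cite{hetmaniuk}, which uses one factorization followed by back
substitution. FIND itself has been adapted to thinner separators~\cite{lwd} and to
entries farther from the diagonal~\cite{eastwood}. We know of no shorter proof of
the reuse theorem for $\bSigma$. Our detailed comparison, however, is with~\cite{LD};
we have not examined the proofs in~\cite{li08,lwd,eastwood}.

\section{Previous work}

\subsection{Brief description of FIND}

The mesh is bisected recursively into clusters. To find the entries of $\bG^r$ and
$\bG^<$ on a leaf cluster, called the target, one eliminates every node except those
of the target and their neighbors, and then inverts the small matrix that is left.
The complement of the target is built up by merging clusters two at a time. After
each merge, the nodes that no longer touch the outside are eliminated. Different
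targets have most of their merges in common, and FIND performs each merge only once.

\subsection{Formal description of FIND}\label{sec:formal}

Let $\sM$ be the node set of a finite undirected graph, and let $\bA$ and $\bSigma$
be complex matrices indexed by $\sM$. The letter $\bX$ stands for either matrix.
Blocks are addressed by sets of nodes, so the matrices never have to be permuted.
Our first assumption is:
\begin{quote}
(H1)\quad $\bX(x,y)=0$ whenever $x\ne y$ and $x$, $y$ are not neighbors.
\end{quote}

\paragraph{Clusters.}
The \emph{basic cluster tree} $\sT$ is a binary tree of nonempty sets $\sC_g$, with
at least two leaves. Its root is $\sM$, and each cluster that is not a leaf is the
disjoint union of its two children. Let $c$ have parent $p$ and sibling $d$. The
\emph{complement cluster} of $c$ is $\sC_{-c}=\bar\sC_c$. If $p$ is the root, we
identify $-c$ with $d$. Otherwise $\sC_{-c}$ is the disjoint union of $\sC_{-p}$ and
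$\sC_d$, and we call $-p$ and $d$ the children of $-c$. A \emph{target} is a leaf
$t$ of $\sT$. Its \emph{augmented tree} $\sT_t^+$ consists of $-t$ and all the
descendants of $-t$. Note that the children of a cluster are defined without
reference to any target.

The \emph{boundary} $\sB_g$ is the set of nodes of $\sC_g$ that have a neighbor in
$\bar\sC_g$. The other nodes form the set $\sI_g=\sC_g\setminus\sB_g$ of
\emph{inner nodes}. The \emph{private inner nodes} are $\sS_g=\sI_g$ if $g$ is a
leaf, and $\sS_g=\sI_g\setminus(\sI_i\cup\sI_j)$ if $g$ has children $i$ and $j$.

\paragraph{Elimination.}
A \emph{consistent ordering} of $\sT_t^+$ is any listing of its clusters in which
children precede their parents. Fix one, start from $\bA$ and $\bSigma$, and perform
one step for each cluster in turn. Let $\bA_g$ and $\bSigma_g$ be the matrices on
entering step $g$. Let $\sK_g$ be the set of nodes that belong neither to $\sS_g$
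nor to any earlier $\sS_h$. We assume:
\begin{quote}
(H2)\quad The pivot blocks $\bA_g(\sS_g,\sS_g)$ are nonsingular.
\end{quote}
This says only that the elimination can be carried out. A statement about step $g$
uses it only for the steps up to $g$. Define the matrix of multipliers $\bN_g$ by
\[
  \bN_g(\sK_g,\sS_g)=\bA_g(\sK_g,\sS_g)\,\bA_g(\sS_g,\sS_g)^{-1},
\]
with all other entries zero. Put $\bL_g=\Id+\bN_g$, so that $\bL_g^{-1}=\Id-\bN_g$.
Step $g$ produces $\bA_{g+}=\bL_g^{-1}\bA_g$ and
$\bSigma_{g+}=\bL_g^{-1}\bSigma_g\bL_g^{-\dagger}$, that is,
\begin{equation}\label{eq:step}
\begin{aligned}
  \bA_{g+}&=\bA_g-\bN_g\bA_g,\\
  \bSigma_{g+}&=\bSigma_g-\bN_g\bSigma_g-\bSigma_g\bN_g^\dagger
                +\bN_g\bSigma_g\bN_g^\dagger .
\end{aligned}
\end{equation}
If $\sS_g$ is empty, the step does nothing. This is ordinary block Gaussian
elimination on the full matrix; no sparsity of $\bN_g$ is presupposed.

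\section{Correctness of FIND}

\subsection{Reuse of the partial results}

The algorithm stores only boundary blocks, so it is natural to follow those blocks
through the elimination, as is done in~\cite{LD}. But boundaries of different
clusters overlap, and the update of $\bSigma$ also alters rows and columns that have
already been eliminated. One must then check case by case that these changes do no
harm. We follow the larger block $\sC_g\times\sC_g$ instead. It contains everything
that step $g$ alters, and any two such blocks are nested or disjoint.

\begin{thm}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $\bX\in\{\bA,\bSigma\}$. In every
consistently ordered elimination, $\bX_g(\sC_g,\sC_g)=\bX(\sC_g,\sC_g)$ if $g$ is a
leaf, and
\begin{equation}\label{eq:assembly}
  \bX_g(\sC_g,\sC_g)=
  \begin{pmatrix}
    \bX_{i+}(\sC_i,\sC_i) & \bX(\sC_i,\sC_j)\\
    \bX(\sC_j,\sC_i) & \bX_{j+}(\sC_j,\sC_j)
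  \end{pmatrix}
\end{equation}
if $g$ has children $i$ and $j$. If $g$ belongs to both $\sT_s^+$ and $\sT_t^+$,
then for any consistent orderings of these trees,
\begin{equation}\label{eq:reuse}
  \bX_{s,g}(\sC_g,\sC_g)=\bX_{t,g}(\sC_g,\sC_g),\qquad
  \bX_{s,g+}(\sC_g,\sC_g)=\bX_{t,g+}(\sC_g,\sC_g).
\end{equation}
\end{thm}

See Appendix~\ref{app:main} for the proof. Restricting the first identity
in~\eqref{eq:reuse} to $\sS_g\cup\sB_g$ gives Theorem~4 of~\cite{LD}. Restricting
the second to $\sB_g$ gives Theorem~1 and Corollary~4 of that paper. Its
Corollaries~1--3 are contained in the first assertion.

We may therefore write $\cU_g=\bA_{g+}(\sB_g,\sB_g)$ and
$\cR_g=\bSigma_{g+}(\sB_g,\sB_g)$ without naming a target. The following corollary
tells how to compute these blocks. It includes Theorem~3 of~\cite{LD}, where
$\sK_g\setminus\sC_g$ is denoted by $\sS_{>g}\setminus\sB_g$.

\begin{cor}\label{cor:rules}
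Assume {\rm(H1)} and {\rm(H2)}.
\begin{enumerate}
\item If $h$ equals $g$ or comes after it, then $\bX_g(\sS_h,\bar\sC_h)$ and
  $\bX_g(\bar\sC_h,\sS_h)$ are zero.
\item Step $g$ changes entries only in $\sB_g\times\sC_g$ and $\sC_g\times\sB_g$.
\item With $\cL_g=\bA_g(\sB_g,\sS_g)\bA_g(\sS_g,\sS_g)^{-1}$,
\begin{equation}\label{eq:rules}
\begin{aligned}
  \cU_g&=\bA_g(\sB_g,\sB_g)-\cL_g\bA_g(\sS_g,\sB_g),\\
  \cR_g&=\bSigma_g(\sB_g,\sB_g)-\cL_g\bSigma_g(\sS_g,\sB_g)
        -\bSigma_g(\sB_g,\sS_g)\cL_g^\dagger
        +\cL_g\bSigma_g(\sS_g,\sS_g)\cL_g^\dagger .
\end{aligned}
\end{equation}
\item If $g$ has children $i$ and $j$, then $\sS_g\cup\sB_g=\sB_i\cup\sB_j$, and the
  restrictions of $\bA_g$ and $\bSigma_g$ to this set are
\begin{equation}\label{eq:front}
  \begin{pmatrix}\cU_i&\bA(\sB_i,\sB_j)\\ \bA(\sB_j,\sB_i)&\cU_j\end{pmatrix},
  \qquad
  \begin{pmatrix}\cR_i&\bSigma(\sB_i,\sB_j)\\ \bSigma(\sB_j,\sB_i)&\cR_j\end{pmatrix}.
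\end{equation}
\end{enumerate}
\end{cor}

\subsection{Diagonal and off-diagonal entries of $\bG^r$ and $\bG^<$}

At the end of the elimination for a target $t$, the remaining nodes form the set
$\sF=\sB_{-t}\cup\sC_t$. This set contains $\sC_t$ and all the neighbors of its
nodes. Put
\[
  \hat\bA=\begin{pmatrix}\cU_{-t}&\bA(\sB_{-t},\sC_t)\\
                         \bA(\sC_t,\sB_{-t})&\bA(\sC_t,\sC_t)\end{pmatrix},\qquad
  \hat\bSigma=\begin{pmatrix}\cR_{-t}&\bSigma(\sB_{-t},\sC_t)\\
                         \bSigma(\sC_t,\sB_{-t})&\bSigma(\sC_t,\sC_t)\end{pmatrix}.
\]

\begin{cor}\label{cor:green}
Assume {\rm(H1)} and {\rm(H2)}, and let $\bA$ be nonsingular. Then $\hat\bA$ is
nonsingular and
\begin{equation}\label{eq:green}
  \bG^r(\sF,\sF)=\hat\bA^{-1},\qquad
  \bG^<(\sF,\sF)=\hat\bA^{-1}\,\hat\bSigma\,\hat\bA^{-\dagger}.
\end{equation}
\end{cor}

\subsection{The algorithm and its cost}

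The two passes of~\cite{LD} are summarized in Algorithm~\ref{alg}. Each cluster is
processed after its children. By Theorem~\ref{thm:main}, the blocks stored for those
children are valid in every augmented tree that contains the cluster. Thus, if
$\bA$ is nonsingular, (H1) holds, and (H2) holds for every target,
Corollaries~\ref{cor:rules} and~\ref{cor:green} show that the output is exact.

\begin{algorithm}[htbp]
\caption{FIND for $\bG^r$ and $\bG^<$.}\label{alg}
\KwIn{the matrices $\bA$ and $\bSigma$; the tree $\sT$.}
\KwOut{$\bG^r(x,y)$ and $\bG^<(x,y)$ for all equal or neighboring nodes $x$, $y$.}
\For{each $g\in\sT$ other than the root, children first (upward pass)}{
  take the blocks of $\bA$ and $\bSigma$ on $\sC_g$ if $g$ is a leaf, and
  form~\eqref{eq:front} otherwise\;
  compute and store $\cU_g$ and $\cR_g$ by~\eqref{eq:rules}\;}
\For{each $c\in\sT$ of depth at least $2$, parents first (downward pass)}{
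  form~\eqref{eq:front} for $g=-c$\;
  compute and store $\cU_{-c}$ and $\cR_{-c}$ by~\eqref{eq:rules}\;}
\For{each leaf $t$ of $\sT$}{evaluate~\eqref{eq:green}\;}
\end{algorithm}

\begin{cor}\label{cor:cost}
In addition to the assumptions just listed, let the graph be the $N_x\times N_y$
grid of the 5-point stencil, with $N_x\le N_y$. Build $\sT$ by halving the longer
side of each rectangle, as evenly as possible, until the rectangle has at most a
fixed number of nodes. Then Algorithm~\ref{alg} uses $\bigo(N_x^2N_y)$ arithmetic
operations and $\bigo(N_xN_y\log(2N_x))$ storage.
\end{cor}

The three corollaries are proved in Appendix~\ref{app:more}.

\section{Conclusion and discussion}

For matrices supported on the mesh graph, and with nonsingular pivots, the
correctness of FIND follows from the fact that each step stays inside the diagonal
block of its own cluster. Preservation of the sparsity pattern, assembly from the
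children, and independence of the target are all consequences of this fact. The
two-sided update of $\bSigma$ needs no separate treatment, and boundaries of
different clusters never have to be compared in the proof of the main theorem.

We have not revisited the constant-factor optimizations or the timings
of~\cite{LD}, and we make no claim about rounding errors.

\appendix

\section{Proof of the main theorem}\label{app:main}

Fix an augmented tree and a consistent ordering. We need one combinatorial fact.

\begin{property}\label{prop}
If $h$ precedes $g$, then $h$ is a descendant of $g$ or $\sC_h\cap\sC_g=\emptyset$.
Moreover, $\sK_g\cap\sC_g=\sB_g$.
\end{property}

\begin{proof}
Two clusters of the tree are disjoint unless one descends from the other, and the
ancestors of $g$ come after $g$. This gives the first claim. An inner node of a
child is an inner node of its parent. Hence, by induction, the sets $\sS_h$ of $g$
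and its descendants partition $\sI_g$. By the first claim, these are exactly the
nodes of $\sC_g$ that have been eliminated at the end of step $g$.
\end{proof}

\begin{lem}\label{lem}
The matrix $\bN_g$ vanishes outside $\sB_g\times\sS_g$. Step $g$ changes entries of
$\bA$ and $\bSigma$ only in $\sB_g\times\sC_g$ and $\sC_g\times\sB_g$, and hence
only in $\sC_g\times\sC_g$.
\end{lem}

\begin{proof}
We use induction along the ordering. Each earlier step $h$ has changed entries only
in $\sC_h\times\sC_h$, and $\sC_h$ lies inside $\sC_g$ or inside $\bar\sC_g$ by
Property~\ref{prop}. So the entries that couple $\sC_g$ with $\bar\sC_g$ still have
their original values. Since the nodes of $\sS_g$ have no neighbor in $\bar\sC_g$,
(H1) gives
\begin{equation}\label{eq:zero}
  \bX_g(\sS_g,\bar\sC_g)=0,\qquad \bX_g(\bar\sC_g,\sS_g)=0
  \qquad\text{for }\bX\in\{\bA,\bSigma\}.
\end{equation}
The second identity for $\bA$ shows that the nonzero rows of $\bN_g$ lie in
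$\sK_g\cap\sC_g=\sB_g$.

Now consider the correction terms in~\eqref{eq:step}. The rows of $\bN_g\bX_g$ are
combinations of the rows $\sS_g$ of $\bX_g$, so by~\eqref{eq:zero} this product
vanishes outside $\sB_g\times\sC_g$. In the same way, $\bSigma_g\bN_g^\dagger$
vanishes outside $\sC_g\times\sB_g$. Finally, $\bN_g\bSigma_g\bN_g^\dagger$ vanishes
outside $\sB_g\times\sB_g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $g$ is a leaf, every earlier cluster is disjoint from $\sC_g$. By
Lemma~\ref{lem}, the block $\sC_g\times\sC_g$ is then untouched before step $g$.

If $g$ has children $i$ and $j$, every earlier cluster lies in the subtree of $i$,
lies in the subtree of $j$, or is disjoint from $\sC_g$. By Lemma~\ref{lem}, none of
these steps touches $\sC_i\times\sC_j$ or $\sC_j\times\sC_i$. Only the steps of the
subtree of $i$ can touch $\sC_i\times\sC_i$, and the last of them is step $i$. The
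same holds for $j$. This proves~\eqref{eq:assembly}.

Next, $\bN_g$ is supported in $\sC_g\times\sC_g$, and its only nonzero block is
$\bA_g(\sB_g,\sS_g)\bA_g(\sS_g,\sS_g)^{-1}$. Therefore~\eqref{eq:step} expresses the
two blocks $\bX_{g+}(\sC_g,\sC_g)$ in terms of the two blocks $\bX_g(\sC_g,\sC_g)$
and the sets $\sS_g$ and $\sB_g$. Neither these sets nor the children of $g$ depend
on the target or on the ordering. So~\eqref{eq:reuse} follows, for both matrices
together, by induction from the leaves.
\end{proof}

\section{Additional proofs}\label{app:more}

\begin{proof}[Proof of Corollary~\ref{cor:rules}]
For part~1, all the steps before $g$ precede $h$, so the derivation
of~\eqref{eq:zero} applies to the cluster $h$. Part~2 is in Lemma~\ref{lem}. Part~3
is the $(\sB_g,\sB_g)$ block of~\eqref{eq:step}. For part~4, both
$\sS_g\cup\sB_g$ and $\sB_i\cup\sB_j$ are equal to
$\sC_g\setminus(\sI_i\cup\sI_j)$, and~\eqref{eq:front} is the restriction
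of~\eqref{eq:assembly} to this set.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:green}]
Let $\bP$ be the product of the matrices $\bL_g^{-1}$ over $\sT_t^+$, with later
steps on the left. The elimination ends with $\bA'=\bP\bA$ and
$\bSigma'=\bP\bSigma\bP^\dagger$, and
\begin{equation}\label{eq:final}
  \bG^r=(\bA')^{-1}\bP,\qquad \bG^<=(\bA')^{-1}\,\bSigma'\,(\bA')^{-\dagger}.
\end{equation}
By Lemma~\ref{lem}, all changes occur in $\sC_{-t}\times\sC_{-t}$. Hence
$\bA'(\sF,\sF)=\hat\bA$ and $\bSigma'(\sF,\sF)=\hat\bSigma$.

Let $\sE=\sM\setminus\sF$ be the set of eliminated nodes. Step $g$ clears the block
$(\sK_g,\sS_g)$ of $\bA_g$. Later steps only combine rows in $\sK_g$, so this block
stays zero. As $\sF\subseteq\sK_g$ for all $g$, we get $\bA'(\sF,\sE)=0$. Thus
$\bA'$ is nonsingular and block triangular. It follows that $\hat\bA$ is
nonsingular, and that the rows $\sF$ of $(\bA')^{-1}$ are zero in the columns $\sE$
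and equal to $\hat\bA^{-1}$ in the columns $\sF$. Also $\bP(\sF,\sF)=\Id$, because
every $\bN_g$ is zero in the columns $\sF$. Taking the $(\sF,\sF)$ blocks
in~\eqref{eq:final} gives~\eqref{eq:green}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Let the basic cluster $p$ be a rectangle with sides $a\le b$ and $m=ab$ nodes.
Halving a side $b\ge2$ gives lengths between $b/3$ and $2b/3$. By induction from the
root, either $b\le3a$, or the rectangle is a strip that spans the width $a=N_x$ of
the mesh. In both cases at most $8a$ edges leave it, so $\sB_p$ and $\sB_{-p}$ have
at most $8a$ nodes each.

If $p$ has children $c$ and $d$, charge to $p$ the computations for $p$, $-c$ and
$-d$. They involve dense matrices indexed by subsets of
$\sB_c\cup\sB_d\cup\sB_{-p}$, a set of at most $24a$ nodes. They take $\bigo(a^3)$
operations and $\bigo(a^2)$ storage. The remaining work, including~\eqref{eq:green},
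is $\bigo(1)$ per leaf.

Distribute the charge of $p$ equally among its $m$ nodes. Since
$a\le\min(\sqrt m,N_x)$, the shares of one node are, up to a constant factor,
\[
  \frac{a^3}{m}\le\min\Bigl(\sqrt m,\frac{N_x^3}{m}\Bigr)\ \text{operations},\qquad
  \frac{a^2}{m}\le\min\Bigl(1,\frac{N_x^2}{m}\Bigr)\ \text{storage}.
\]
The sizes $m$ of the basic clusters containing a given node decrease by a factor of
at least $3/2$ from one level to the next. Summing separately over $m\le N_x^2$ and
$m>N_x^2$ gives $\bigo(N_x)$ operations and $\bigo(\log(2N_x))$ storage per node.
There are $N_xN_y$ nodes.
\end{proof}

\end{document}
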